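# Generalized Approachability with Observation Errors: Finite Memory and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

Benaïm, Hofbauer, and Sorin proved that a set with a suitable smooth potential is approached by a strategy depending only on the average payoff. We extend this result to every approachable set in $\mathbb R^m$ and give a speed of convergence that holds when the average is observed with an adversarial error of unknown size $\delta$. For each $\theta<1/2$, an automaton with $O(m/(1-2\theta))$ states keeps the expected distance to the set at stage $n$ below $c(1/n+\delta)^\theta$. With unrestricted memory the optimal exponent is exactly $1/2$. With $m$ states even convergence can fail. We also show that $k$ states suffice for convergence under vanishing errors if and only if there is a potential that is the minimum of $k$ smooth functions.

*Key words:* approachability; potential functions; stochastic approximation; speed of convergence; observation errors; finite automata

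*MSC subject classification:* 91A26, 91A20, 62L20, 93D30

## 1. Introduction

Benaïm, Hofbauer, and Sorin [3], cited below as BHS, study the average payoff $\bar g_n$ of a repeated game with payoffs in $\mathbb R^m$ through a differential inclusion
$$\dot{\mathbf w}\in N(\mathbf w)-\mathbf w. \tag{1}$$
Their generalized approachability theorem (Theorem 3.6 and Corollary 3.11), which builds on Hart and Mas-Colell [9], assumes that the target $C$ is the zero set of a $\mathscr C^1$ potential $Q\ge0$ with
$$\langle\nabla Q(w),N(w)-w\rangle<0\qquad\text{for } w\notin C. \tag{2}$$
If player 1 keeps the expected payoff of the next stage in $N(\bar g_n)$, then $\bar g_n$ converges to $C$ almost surely.

Such a strategy needs only the current average, and the underlying theory [2] tolerates vanishing errors in that average. However, (2) is only a sufficient condition, and BHS leave the speed of convergence open. Blackwell's strategy [4] has the complementary merits. It covers every approachable set (Hou [10], Spinat [17]), at speed $n^{-1/2}$; see Perchet [16] for a survey. But for nonconvex sets it can be defeated by vanishing errors, as §6 will show.

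The aim of this paper is to combine the advantages of the two methods. Player 1 sees $\bar g_n$ up to an error $\delta$, unknown to him, and has finitely many memory states. Our main result (Theorem 5.1) is that, for every approachable set and every $\theta<1/2$, a memory of $O(m/(1-2\theta))$ states suffices for
$$\mathsf E\,d(\bar g_n,C)\le c\,(1/n+\delta)^\theta. \tag{3}$$
Once payoffs are normalized, $c$ depends only on $m$ and $\theta$. Three further results complete the picture.

(i) With unrestricted memory, (3) holds for $\theta=1/2$ with a universal constant, and this order is optimal.

(ii) For $m\ge2$, some approachable sets require at least $m+1$ states for mere convergence under vanishing errors. The theorem of BHS applies to no subset of these sets.

(iii) The theorem of BHS extends to potentials $Q=\min(Q_1,\dots,Q_k)$, and it then characterizes what $k$ states can achieve. Together with (3), this turns the potential condition into a necessary and sufficient condition for approachability.

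The closest earlier results belong to control theory. Ledyaev and Sontag [12], using the converse theorem of Clarke et al. [6], showed that robust memoryless feedback corresponds to smooth Lyapounov functions. Goebel et al. [8] obtain robust stabilization from locally finite families of such functions. The switching rule of §3 is the one used for synergistic families (Mayhew et al. [14]). The strategy of §4 is a variant of the control with a guide of Krasovskii and Subbotin [11], which stores a point of the state space. We know of no earlier bound like (3) with a bounded number of states. Lehrer and Solan [13] treat a different restriction, in which the automaton does not see the average at all; it can then approach only sets that contain a convex approachable set.

Section 2 presents the model and the results we quote. Section 3 treats families of potentials. The speed of convergence is studied in §4 for unrestricted memory and in §5 for finite memory. Section 6 contains the lower bound on memory.

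## 2. General framework and previous results

Let $I$ and $L$ be finite sets of moves and $A$ an $I\times L$ matrix with entries in $\mathbb R^m$. The norm $|\cdot|$ is Euclidean. Let $K$ be the convex hull of the entries and $D>0$ its diameter. For $x\in X=\Delta(I)$, let $xA$ be the convex hull of the vectors $xA_l=\sum_i x_iA_{il}$. The payoff at stage $n$ is $g_n=A_{i_nl_n}$, the average payoff is $\bar g_n$, and $\mathcal F_n$ is generated by the moves up to stage $n$. The target $C$ is a nonempty closed set.

After stage $n$, a strategy $\tau$ of player 2 specifies, as functions of the past moves, the law of $l_{n+1}$ and a *signal* $z_n\in K$. Player 1 observes only the signals and his own moves. The players randomize independently. We say that $\tau$ has *errors at most* $(\delta_n)$ if $|z_n-\bar g_n|\le\delta_n$ always holds. Rounded averages and delayed averages are examples.

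**DEFINITION 2.1.** A strategy $\sigma$ *robustly approaches* $C$ if, for every sequence $\delta_n\to0$ and every $\varepsilon>0$,
$$\lim_{N\to\infty}\ \sup_\tau\ \mathsf P_{\sigma,\tau}\Big(\sup_{n\ge N}d(\bar g_n,C)>\varepsilon\Big)=0,$$
where $\tau$ ranges over the strategies with errors at most $(\delta_n)$.

This implies almost sure convergence. The set $C$ is *approachable* if the same limit can be achieved when player 1 observes all past moves.

**DEFINITION 2.2.** A *$k$-state automaton* consists of a first move, an initial state $j_1\in[k]=\{1,\dots,k\}$, and maps $J:[k]\times K\to[k]$ and $\xi:[k]\times K\to X$. On reading $z_n$ in state $j_n$, it draws $i_{n+1}$ from $\xi(j_n,z_n)$ and passes to $j_{n+1}=J(j_n,z_n)$.

Set
$$H(c,p)=\min_{x\in X}\max_{l\in L}\langle p,xA_l-c\rangle,$$
and let $x^*(p)$ be a minimizer, chosen to depend only on the direction of $p$. The function $H$ is continuous and positively homogeneous in $p$. For $c\in K$ it is $D$-Lipschitz in $p$, and
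$$\langle p,g-c\rangle\le H(c,p)+2D|p-p'|\qquad\text{for } g\in x^*(p')A. \tag{4}$$

We quote two results. The first is due to Blackwell [4], Hou [10], and Spinat [17].

**PROPERTY 1.** $C$ is approachable if and only if $C\cap K$ contains a *B-set*, that is, a nonempty compact set $Z$ such that every $z\notin Z$ has a nearest point $c\in Z$ with $H(c,z-c)\le0$.

The second is Lemma 1 of Bárány et al. [1]; see also [5, Theorem 3.4].

**PROPERTY 2.** For $1\le r\le N+1$, the space of $r$-tuples of probability vectors on $N+1$ points with pairwise disjoint supports is $(N-r)$-connected.

We shall also use two elementary estimates.

**LEMMA 2.3.** *Let $1<B\le2$, and let $(Y_n)_{n\ge n_0}$ be nonnegative and adapted, with $Y_{n_0}\le a$ and*
$$\mathsf E(Y_{n+1}\mid\mathcal F_n)\le\Big(1-\frac B{n+1}\Big)Y_n+\frac a{(n+1)^2}.$$
*Put $b=an_0/(B-1)$. Then $\mathsf EY_n\le b/n$ and $\mathsf P(\sup_{t\ge n}Y_t\ge y)\le 2b/(ny)$.*

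PROOF. The first bound follows by induction, because $(B-1)b/(n(n+1))\ge a/(n+1)^2$. The second is the maximal inequality for the supermartingale $Y_n+a/n$. □

**LEMMA 2.4.** *Let $M_n$ be a martingale in $\mathbb R^m$ with $M_0=0$ and increments bounded by $D$. With probability at least $3/4$, $|M_n|\le7Dn^{2/3}$ for all $n$.*

PROOF. By Doob's inequality, a violation with $2^r\le n<2^{r+1}$ has probability at most $(2/49)2^{-r/3}$. The sum over $r\ge0$ is below $1/4$. □

## 3. Generalized approachability: Several potentials

### 3.1. Convergence

**HYPOTHESIS 3.1.** *The functions $Q_1,\dots,Q_k$ are nonnegative and $\mathscr C^1$ on $\mathbb R^m$, $Q=\min_jQ_j$, and $C_0=\{w\in K:Q(w)=0\}$ is contained in $C$. The correspondences $N_j$ are upper semicontinuous with nonempty compact values. For $w\in K\setminus C_0$, there are mixed moves $\tilde x_j(w)$ with $\tilde x_j(w)A\subset N_j(w)$, and*
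$$Q_j(w)=Q(w)\quad\Longrightarrow\quad\langle\nabla Q_j(w),g-w\rangle<0\ \text{ for all } g\in N_j(w). \tag{5}$$

Let $G_j$ be the closed set of points $w\in K$ at which $\langle\nabla Q_j(w),g-w\rangle\ge0$ for some $g\in N_j(w)$. With $d(\cdot,\varnothing)=+\infty$, put
$$\gamma=\tfrac12\min\Big\{Q,\ \min_j\big[Q_j-Q+d(\cdot,G_j)\big]\Big\}.$$
By (5), this continuous function is positive on $K\setminus C_0$. On that set, $Q_j(w)\le Q(w)+\gamma(w)$ implies $w\notin G_j$.

The *switching automaton*, on reading $z$, keeps its state $j$ if $Q_j(z)\le Q(z)+\gamma(z)$. Otherwise it passes to an index attaining $Q(z)$. It then plays $\tilde x_{j'}(z)$, where $j'$ is the new state. For $z\in C_0$ its move is arbitrary.

**THEOREM 3.2.** *Under Hypothesis 3.1, the switching automaton robustly approaches $C$.*

PROOF. Fix $\delta_n\to0$. Terms $o(1)$ are uniform over $\tau$ and over histories. Put $W_n=Q_{j_{n+1}}(\bar g_n)$. Since $Q_{j_{n+1}}(z_n)\le Q(z_n)+\gamma(z_n)$,
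$$Q(\bar g_n)\le W_n\le2Q(z_n)+o(1). \tag{6}$$
Fix $\varepsilon>0$. By compactness there is $a>0$ such that the conditions $z\in K$, $Q(z)\ge\varepsilon$, and $Q_j(z)\le Q(z)+\gamma(z)$ imply
$$\gamma(z)\ge a\quad\text{and}\quad\langle\nabla Q_j(z),N_j(z)-z\rangle\le-2a.$$

Let $n$ be large and suppose $W_n,W_{n+1}\ge3\varepsilon$. Then $Q(z_n),Q(z_{n+1})\ge\varepsilon$. A change of state at $z_{n+1}$ lowers the potential at that point by at least $a$, so it also lowers it at $\bar g_{n+1}$. Therefore
$$W_{n+1}\le Q_{j_{n+1}}(\bar g_{n+1})\le W_n+\frac{-a+\zeta_{n+1}}{n+1}, \tag{7}$$
where $\zeta_{n+1}=\langle\nabla Q_{j_{n+1}}(z_n),g_{n+1}-\mathsf E(g_{n+1}\mid\mathcal F_n)\rangle$ is a bounded martingale difference. If instead $W_n<3\varepsilon$, then (6) gives $W_{n+1}<7\varepsilon$.

Outside an event of probability $O(1/n_0)$, all sums $\sum_{n_0<t\le n}\zeta_t/t$ lie in $[-\varepsilon,\varepsilon]$. Since $W$ is bounded, (7) then forces $W_n<3\varepsilon$ before some deterministic stage. Applying (7) to each later excursion above $3\varepsilon$ gives $W_n\le9\varepsilon$ from then on. The conclusion follows from (6) and the compactness of $K$. □

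REMARK. The proof does not use the moves played on $C_0$. For $k=1$ and exact signals, we recover Theorem 3.6 of BHS and its extension in their Corollary 3.11.

### 3.2. The converse

**THEOREM 3.3.** *If a $k$-state automaton robustly approaches $C$, then Hypothesis 3.1 holds with $k$ functions of class $\mathscr C^\infty$, and with "$\le-Q(w)$" in place of "$<0$" in (5).*

We may assume that every state is reached by some finite sequence of signals: delete the others, and repeat one potential at the end. Call $j$ *$z$-periodic* if it lies on a cycle of $J(\cdot,z)$. In that case let $\bar\xi(j,z)$ be the average of $\xi(\cdot,z)$ over the cycle.

A *$\delta$-path* in $\mathbb R^m\times[k]$ is a finite, possibly empty, succession of steps of two kinds. Each step uses some $z\in K$ and takes place in the open ball $B(z,\delta)$.

- A *switch* from $(w,j)$ to $(w,J(j,z))$ has duration $0$.
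- A *glide* $t\mapsto(w+t(\bar\xi(j,z)A_l-z),\,j)$, $0\le t\le t_1$, has duration $t_1$. Here $j$ is $z$-periodic and $l\in L$.

**LEMMA 3.4.** *For each $\varepsilon>0$ there are $\delta,T>0$ such that every $\delta$-path of duration at least $T$ ends within $\varepsilon$ of $C$.*

PROOF. We first explain how player 2 imitates a given $\delta$-path from $(w,j)$ to $(w',j')$, of duration $T$, starting at a stage $n$ with $j_n=j$. For a switch he sends $z$ once. For a glide beginning at stage $s$, he repeats the signal $z$ and the move $l$ for whole cycles until stage $se^{t_1}$ is reached. This ends at a stage $n'$ in state $j'$.

Put $u_s=\mathsf E\bar g_s$. During a glide, $su_s$ grows on average by $g=\bar\xi(j,z)A_l$ per stage, with a bounded remainder. Hence, in the time scale $\log(s/n)$ and as $n\to\infty$, $u_s$ is uniformly approximated by the solution of $\dot u=g-u$ starting at $u_n$. The path solves $\dot w=g-z$ with $|z-w|<\delta$. So, once $n$ exceeds a threshold depending only on the path and $\delta$,
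$$|u_s-z_s|\le|u_n-w|+3\delta\quad(n\le s<n'),\qquad|u_{n'}-w'|\le e^{-T}|u_n-w|+2\delta. \tag{8}$$

Suppose the lemma fails for $\varepsilon$. For every $r$ there are then arbitrarily long $(1/r)$-paths ending farther than $\varepsilon$ from $C$. They stay in a bounded set. A long enough one therefore has, at two integer times, the same state and positions within $1/r$ of each other. Passing to a subsequence, we obtain $(w^*,j)$, numbers $\eta_r\downarrow0$, and $\eta_r$-paths $\lambda_r,\pi_r$ with the following properties:

- both start in state $j$ within $\eta_r$ of $w^*$;
- $\lambda_r$ has duration at least $1$ and ends in state $j$ within $\eta_r$ of $w^*$;
- $\pi_r$ ends farther than $\varepsilon$ from $C$.

Player 2 first brings the automaton to state $j$ beyond the threshold of $\lambda_1$. This is possible because $j$ is reachable and $\lambda_1$ supplies a nonempty sequence of signals leading from $j$ to $j$. In *epoch* $r$ he imitates $\lambda_r$ repeatedly. By (8), one repetition turns a distance $y=|u-w^*|$ into at most $y/2+4\eta_r$. He continues until $y\le9\eta_r$ and the thresholds of $\lambda_{r+1}$ and $\pi_{r+1}$ are passed.

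For $r\ge2$, *plan* $r$ follows epochs $1,\dots,r-1$ and then imitates $\pi_r$, ending at a stage $n_r$. We also let epoch $r$ last at least until $n_r$. By (8), $|u_s-z_s|\le13\eta_{r-1}$ during epoch $r$ and during the imitation of $\pi_r$. Thus a single sequence $\rho_s\to0$ bounds $|u_s-z_s|$ in all plans. Moreover $d(u_{n_r},C)\ge\varepsilon-12\eta_{r-1}$ in plan $r$.

Put $\delta_s=\rho_s+7Ds^{-1/3}$. Let player 2 follow plan $r$, reverting to exact signals when it ends or when an error would exceed $\delta_s$. The payoffs under a plan are independent. By Lemma 2.4, with probability at least $3/4$ the plan is completed and, for large $r$, $d(\bar g_{n_r},C)>\varepsilon/2$. Since $n_r\to\infty$, this contradicts Definition 2.1. □

PROOF OF THEOREM 3.3. Fix $\varepsilon$, take $\delta,T$ from the lemma, and set $\varphi=\min\{1,(d(\cdot,C)-\varepsilon)^+\}$. Let $V_j(w)$ be the supremum of $e^t\varphi(w')$ over the $\delta$-paths starting at $(w,j)$, where $t$ is the duration and $w'$ the final position. Then $\varphi\le V_j\le e^T$. Small translates of a $\delta$-path are $\delta$-paths, so $V_j$ is lower semicontinuous.

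By concatenation, $V$ does not increase at a switch, and a glide of duration $t$ multiplies it by at most $e^{-t}$. Convolve with a smooth probability kernel supported in $B(0,\delta/2)$ and positive near $0$. The resulting functions $V_j^\varepsilon$ have bounded derivatives of each order and are positive where $d(\cdot,C)>\varepsilon$. For $z\in K$ they satisfy
$$V^\varepsilon_{J(j,z)}\le V^\varepsilon_j\quad\text{near } z, \tag{9}$$
$$\langle\nabla V_j^\varepsilon(z),\bar\xi(j,z)A_l-z\rangle\le-V^\varepsilon_j(z)\quad\text{for all } l,\text{ if $j$ is $z$-periodic}. \tag{10}$$

Put $Q_j=\sum_ra_rV_j^{1/r}$, with weights $a_r>0$ small enough for all derivatives to converge uniformly. Then $Q>0$ outside $C$.

Suppose $Q_j(z)=Q(z)$. Iterating $J(\cdot,z)$ from $j$ leads to a $z$-periodic state $j'$. By (9), each difference $V_j^{1/r}-V_{j'}^{1/r}$ is nonnegative near $z$, while their weighted sum at $z$ is nonpositive. So each difference vanishes at $z$, and so does its gradient. Now (10) gives $H(z,\nabla Q_j(z))\le-Q(z)$. It remains to take
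$$\tilde x_j(w)=x^*(\nabla Q_j(w)),\qquad N_j(w)=\{g\in K:\langle\nabla Q_j(w),g-w\rangle\le H(w,\nabla Q_j(w))\}.\quad\square$$

## 4. Speed of convergence: Unrestricted memory

### 4.1. A lazy projection

In this subsection and in §5 we rescale so that $D=1$. We fix a B-set $Z\subset C\cap K$ and write $d(w)=d(w,Z)$. We first extend Blackwell's condition to approximate normals.

**LEMMA 4.1.** *Let $c\in Z$ and $\mu\ge0$. If $\langle p,c'-c\rangle\le\mu|c'-c|+o(|c'-c|)$ as $c'\to c$ in $Z$, then $H(c,p)\le2\mu$.*

PROOF. For $t>0$, choose a point $c_t\in Z$ nearest to $c+tp$ with $H(c_t,c+tp-c_t)\le0$. From $|c+tp-c_t|\le t|p|$ we get $|c_t-c|^2\le2t\langle p,c_t-c\rangle$. Hence $c_t\to c$ and $|c_t-c|/t\le2\mu+o(1)$ as $t\to0$. Homogeneity and the Lipschitz property give $H(c_t,p)\le|c_t-c|/t$. Let $t\to0$. □

Starting from any $c_0\in Z$, let player 1 choose
$$c_n\in\operatorname*{argmin}_{c\in Z}\ |z_n-c|^2\,e^{|c-c_{n-1}|/8} \tag{11}$$
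and play $x^*(z_n-c_n)$. The penalty on moving the point is that of Ekeland's principle [7], applied to $\log|z_n-c|^2$.

**THEOREM 4.2.** *Let $C$ be approachable. Strategy (11) robustly approaches $C$. If the errors are at most $\delta$ from stage $n_0$ on, then*
$$\mathsf E\,d(\bar g_n,C)\le\sqrt{2n_0/n}+5\sqrt\delta\qquad(n\ge n_0).$$

PROOF. We may assume $\delta\le1$. Put $p=z_n-c_n$, $u=\bar g_n-c_n$, and $Y_n=((|u|-5\sqrt\delta)^+)^2$. By (11),
$$|z_n-c_{n-1}|^2-|z_n-c_n|^2\ge|p|^2|c_n-c_{n-1}|/8.$$
Replacing $z_n$ by $\bar g_n$ changes the left side by at most $2\delta|c_n-c_{n-1}|$. So $|u|\le|\bar g_n-c_{n-1}|$ if $|p|\ge4\sqrt\delta$, and $Y_n=0$ otherwise. Applied at stage $n+1$, this shows that $Y_{n+1}$ is at most the squared distance from $\bar g_{n+1}$ to the closed ball of center $c_n$ and radius $5\sqrt\delta$.

By (11) and the triangle inequality, $|p|^2\le|z_n-c|^2e^{|c-c_n|/8}$ for all $c\in Z$. Expanding at $c_n$, we see that Lemma 4.1 applies with $\mu=|p|^2/16$. If $Y_n>0$, then $\delta\le|u|^2/25\le|u|/25$, and every $g\in x^*(p)A$ satisfies
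$$\langle u,g-\bar g_n\rangle\le|p|^2/8+\delta-|u|^2\le-\tfrac34|u|^2.$$
Expanding the squared distance from $\bar g_{n+1}$ to the projection of $\bar g_n$ on the ball gives, whether or not $Y_n>0$,
$$\mathsf E(Y_{n+1}\mid\mathcal F_n)\le\Big(1-\frac3{2(n+1)}\Big)Y_n+\frac1{(n+1)^2}.$$
Both assertions follow from Lemma 2.3. □

### 4.2. Optimality

We use the block argument familiar from prediction with delay (Weinberger and Ordentlich [18]). Let $I=L=\{-1,1\}$, $A_{il}=(l,il)$, and $C=\{w:w_2\ge|w_1|\}$. Every mixed move of player 2 has a reply with expected payoff in $C$, so this convex set is approachable by Blackwell's criterion [4].

**PROPOSITION 4.3.** *In this game, for $n\ge3$ and $0\le\delta\le1$, player 2 has a strategy with errors at most $\delta$ against which every strategy of player 1 gives*
$$\mathsf E\,d(\bar g_n,C)\ge\tfrac1{15}\sqrt{1/n+\delta}.$$

PROOF. Put $b=1+\lfloor\delta n/8\rfloor$, so that $(1+\delta n)/9\le b\le n/2$. End the first $n$ stages with $\lfloor n/(2b)\rfloor\ge n/(4b)$ blocks of length $b$, and make every other stage a block by itself. Player 2 draws an independent uniform sign for each block and plays it throughout. His signal is the average at the end of the last completed block. The error is at most $2\sqrt2\,(b-1)/(n/2)\le\delta$.

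The moves $i_t$ and $l_t$ are independent, so the second coordinate of $\bar g_n$ has mean zero. The first coordinate is a weighted sum of independent signs with variance at least $b/(4n)$. By Khintchine's inequality its mean absolute value is at least $\sqrt{b/(12n)}$. Finally, $d(w,C)\ge(|w_1|-w_2)/\sqrt2$. □

## 5. Speed of convergence: Finite memory

**THEOREM 5.1.** *Let $s\ge1$ be an integer and $\theta=s/(2s+2)$. There is a constant $c=c(m,s)$ with the following property. In every game with $D=1$, every approachable set $C\subset\mathbb R^m$ is robustly approached by an automaton with $(4s+6)m+2$ states such that, for all $\delta\ge0$ and $n_0\ge1$, if the errors are at most $\delta$ from stage $n_0$ on, then*
$$\mathsf E\,d(\bar g_n,C)\le15\sqrt{n_0/n}+c\,(1/n+\delta)^\theta\qquad(n\ge n_0).$$

The point $c_n$ of §4 will be replaced by a leaf of a tree of successive approximations to points of $Z$. A random perturbation ensures that only $O(sm)$ leaves can be in use near any one signal. The current leaf can then be recovered from the signal and a short label.

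### 5.1. A tree of potentials

Let $R$ be a large constant depending only on $m$ and $s$. Constants implied by $O(\cdot)$ depend only on $m$ and $s$, and not on $R$. To each *scale* $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ attach
$$\rho=R\varepsilon^{-1/s},\qquad r_i=\varepsilon\rho^{-i},\qquad\mu=\frac\varepsilon R,\qquad h=\frac{\mu r_2}{12}=\frac{\varepsilon^{1/\theta}}{12R^3}.$$
Both $r_s$ and $h$ are at most $\varepsilon^2/R$.

Let $\psi(t)=(1+t^2)/2$ for $0\le t\le2$ and $\psi(t)=2t-3/2$ for $t\ge2$. Put $\psi_\varepsilon(u)=\varepsilon\psi(|u|/\varepsilon)$. Then $\psi_\varepsilon(u)\ge|u|$, and $\nabla\psi_\varepsilon$ is bounded by $2$ and $(1/\varepsilon)$-Lipschitz.

For each scale and each $1\le i\le s$, fix an $r_i$-net $Z_i\subset Z$ with at most $(3/r_i)^m$ points. A *node* of depth $i\le s$ is a sequence $v=(\varepsilon,b_1,\dots,b_i)$ with $b_t\in Z_t$ such that
$$Z_v=\{c\in Z:|c-b_t|\le6r_t\text{ for } 1\le t\le i\}$$
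is nonempty. Its ancestor of depth $t$ is denoted $v_t$. The node of depth $0$ is the *root* $\varepsilon$, and the nodes of depth $s$ are *leaves*. Each node of depth $i\ge1$ carries a shift $\omega_v\in[0,\mu r_i]$, to be chosen in §5.2. Define
$$f_v(w,c)=\psi_\varepsilon(w-c)+\sum_{t=1}^i\big(\mu|c-b_t|+\omega_{v_t}\big),\qquad F_v(w)=\min_{c\in Z_v}f_v(w,c).$$
The functions $F_v$ are $2$-Lipschitz and do not decrease from a node to its children. At the root, $F_\varepsilon=\varepsilon\psi(d/\varepsilon)\ge d$.

If $v$ has depth $i$ and $c\in Z_v$, we can complete $v$ with net points nearest to $c$. This gives a leaf $\beta$ below $v$ such that
$$F_\beta(w)\le f_v(w,c)+4\mu r_{i+1}. \tag{12}$$

We next define an ultrametric $\Gamma$ on the set of all leaves, which will serve as a switching cost. If $\alpha$ and $\beta$ have the same scale and first differ at depth $i$, set $\Gamma(\alpha,\beta)=\mu r_{i+1}$. If their scales differ, let $\Gamma(\alpha,\beta)$ be the value of $\mu r_2$ at the larger scale. Writing $h_\alpha$ for the value of $h$ at the scale of $\alpha$, we have
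$$|(F_\alpha-F_\beta)(w)-(F_\alpha-F_\beta)(z)|\le\Gamma(\alpha,\beta)\qquad\text{if } |w-z|\le h_\alpha. \tag{13}$$
Indeed, suppose the leaves have the same scale and first differ at depth $i\ge2$. After subtraction of $\psi_\varepsilon(\cdot-b_{i-1})$, both functions are $(6r_{i-1}/\varepsilon)$-Lipschitz, and $12r_{i-1}h/\varepsilon=\mu r_{i+1}$. For all other pairs of distinct leaves, $4h_\alpha\le\Gamma(\alpha,\beta)$.

A leaf $\alpha$ is *stable* at $z\in K$ if $F_\alpha(z)\le F_\beta(z)+\Gamma(\alpha,\beta)$ for all leaves $\beta$. It is *almost stable* if this holds with $2\Gamma$. Let $S_\alpha\subset K$ be the set where $\alpha$ is stable. By (13), $\alpha$ is almost stable at every point of $K$ within $h_\alpha$ of a point of $S_\alpha$.

**LEMMA 5.2.** *Let $\alpha=(\varepsilon,b_1,\dots,b_s)$ be almost stable at $w\in K$. If $R$ is large enough, then:*

(i) *$0.7\varepsilon\le d(w)\le1.5\varepsilon$ and $F_\alpha(w)\le1.1\,d(w)$.*

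(ii) *There is a vector $p$ with $|p|\le2$ such that*
$$F_\alpha(w')\le F_\alpha(w)+\langle p,w'-w\rangle+\frac{|w'-w|^2}{2\varepsilon}\quad\text{for all } w',$$
*and, whenever $|z-w|\le h$ and $g\in x^*(z-b_s)A$,*
$$\langle p,g-w\rangle\le-\tfrac35F_\alpha(w)-h/\varepsilon.$$

PROOF. (i) Apply (12) at the root $\varepsilon'$, for each scale $\varepsilon'$ among $\varepsilon/2,\varepsilon,2\varepsilon$. Almost stability gives
$$F_\varepsilon(w)\le F_\alpha(w)\le F_{\varepsilon'}(w)+O(\varepsilon/R).$$
Put $t=d(w)/\varepsilon$. If $t\le1$, the case $\varepsilon'=\varepsilon/2$ reads $t^2\ge1/2-O(1/R)$. Hence $t\ge0.7$.

If $\varepsilon=1$, then $t\le1$. Otherwise the case $\varepsilon'=2\varepsilon$ gives $\psi(t)-2\psi(t/2)\le O(1/R)$. The left side is nondecreasing and equals $1/16$ at $t=1.5$, so $t\le1.5$. Since $\psi(t)\le1.09\,t$ on $[0.7,1.5]$, the case $\varepsilon'=\varepsilon$ completes (i).

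(ii) Let $c$ attain $F_\alpha(w)$ and put $p=(w-c)/\varepsilon$. By (i), $0.7\le|p|<2$. Thus $p=\nabla\psi_\varepsilon(w-c)$, and the first inequality follows.

For $1\le i\le s$, apply (12) to $c$ and the ancestor of $\alpha$ of depth $i-1$. We obtain a leaf $\beta$ with
$$F_\beta(w)\le F_\alpha(w)-\mu|c-b_i|+4\mu r_i,\qquad\Gamma(\alpha,\beta)\le\mu r_{i+1}.$$
Almost stability yields $|c-b_i|\le5r_i$. So no constraint defining $Z_\alpha$ is binding, and $c$ is a local minimizer of $f_\alpha(w,\cdot)$ on $Z$. The sum in $f_\alpha$ is $s\mu$-Lipschitz in $c$, so Lemma 4.1 gives $H(c,p)\le2s\mu$.

Also $|p-(z-b_s)/\varepsilon|\le(h+6r_s)/\varepsilon=O(\varepsilon/R)$. By (4),
$$\langle p,g-w\rangle=\langle p,g-c\rangle-\varepsilon|p|^2\le-\varepsilon|p|^2+O(\varepsilon/R).$$
On the other hand, $F_\alpha(w)=\varepsilon(1+|p|^2)/2+O(\varepsilon/R)$. The claim follows because $|p|^2-\frac3{10}(1+|p|^2)\ge0.04$ and $h/\varepsilon\le\varepsilon/R$. □

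### 5.2. Few leaves are stable at the same place

Put $q=(2s+2)m+1$. We use exponential shifts in the manner of Miller et al. [15], at each level of the tree.

**LEMMA 5.3.** *If $R$ is large enough, the shifts can be chosen so that, at each scale, every set of diameter at most $h/2$ meets at most $q$ of the sets $S_\alpha$ of that scale.*

PROOF. Fix the scale. Given $w\in K$, *select* nodes as follows. The root is selected. Among the children of a selected node of depth $i-1$, select those whose value $F_v(w)$ is within $6\mu r_{i+1}$ of the smallest value among these children.

Every leaf $\alpha$ of this scale that is almost stable at $w$ is selected. Indeed, if $v$ is a sibling of its ancestor $\alpha_i$, then (12) provides a leaf $\beta$ below $v$ with
$$F_{\alpha_i}(w)\le F_\alpha(w)\le F_\beta(w)+2\mu r_{i+1}\le F_v(w)+6\mu r_{i+1}.$$
It therefore suffices that at most $q$ leaves be selected at each point of an $(h/2)$-net of $K$. Since $1/h\le12\rho^{2s+2}$, there is such a net with $O(\rho^{q-1})$ points.

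Let $\Lambda$ be the logarithm of four times the number of nodes of this scale. Since $1/r_i\le\rho^{2s}$ for $i\le s$, we have $\Lambda=O(\log\rho)$. For $v$ of depth $i$, put $\omega_v=\mu r_i(1-E_v/\Lambda)$, where the $E_v$ are independent exponential variables of mean $1$. With probability at least $3/4$, all shifts lie in the required intervals. Selection is defined whether or not they do.

Fix $w$ and condition on the shifts of depth less than $i$. Among the children of a selected node of depth $i-1$, those selected are the ones for which $E_v-a_v$ is within $\pi=6\Lambda/\rho$ of its maximum, the $a_v$ being constants. More than $j$ of them are selected with probability at most $\pi^j$. To see this, condition on the $(j+1)$st largest value $y$ and on which $j$ variables exceed it. These variables are conditionally independent, and by lack of memory each is at most $y+\pi$ with probability at most $\pi$.

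Let $\nu_i$ be the number of selected nodes of depth $i$, so that $1=\nu_0\le\dots\le\nu_s$. Different parents use independent shifts. Hence, under the same conditioning on the shifts of depth less than $i$, the event $\nu_i\ge\nu_{i-1}+j$ has probability at most $(\nu_{i-1}\pi)^j$. Summing over the possible sequences $\min(\nu_i,q+1)$ gives
$$\mathsf P(\nu_s>q)\le(q+1)^s(q\pi)^q.$$
The probability that $\nu_s>q$ somewhere on the net is thus $O((\log\rho)^q/\rho)$. As $\rho\ge R$, this is below $1/2$ at every scale when $R$ is large. A suitable choice of shifts therefore exists. □

From now on $R$ and the shifts are fixed.

### 5.3. Labels

**LEMMA 5.4.** *There is $\kappa=\kappa(m,q)\in(0,1]$ with the following property. At each scale there are maps $\chi_\alpha:S_\alpha\to[q+m]$ such that, for distinct leaves $\alpha,\beta$ of that scale,*
$$\chi_\alpha(z)=\chi_\beta(z')\quad\Longrightarrow\quad|z-z'|>2\kappa h.$$

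PROOF. Dilate so that $h=8$, and fix a periodic triangulation of $\mathbb R^m$ by simplices of diameter at most $1$. For a simplex $\sigma$, let $\mathcal L(\sigma)$ be the set of leaves $\alpha$ such that some simplex containing $\sigma$ is at distance less than $1$ from $S_\alpha$. All these sets $S_\alpha$ meet a ball of radius $2$, so $|\mathcal L(\sigma)|\le q$ by Lemma 5.3. The list of a face of $\sigma$ contains $\mathcal L(\sigma)$.

By induction on $\dim\sigma$, we construct continuous maps $\phi_\alpha:\sigma\to\Delta([q+m])$, for $\alpha\in\mathcal L(\sigma)$, that extend those on the faces and have pairwise disjoint supports at each point. By Property 2, the space of such tuples of probability vectors is nonempty and $(m-1)$-connected. So the tuple already defined on the boundary of $\sigma$ extends to $\sigma$.

To make the construction uniform, order the vertices and the leaves. This identifies $\sigma$ with a standard simplex and $\mathcal L(\sigma)$ with an initial segment of $[q]$. Fix once and for all one extension for each boundary map, and one tuple of each length for the vertices. By induction on the dimension, all the maps used belong to a finite list depending only on $m$ and $q$.

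Each $\phi_\beta$ is defined on the open $1$-neighborhood of $S_\beta$, and a segment of length less than $1$ meets a bounded number of simplices. Hence there is $\kappa(m,q)>0$ such that, if $z'\in S_\beta$ and $|z-z'|\le2\kappa h$, then $\phi_\beta(z)$ is defined and differs from $\phi_\beta(z')$ by less than $1/(q+m)$ in each coordinate.

Let $\chi_\alpha(z)$ be the index of a largest coordinate of $\phi_\alpha(z)$. If $\chi_\alpha(z)=\chi_\beta(z')$ and $|z-z'|\le2\kappa h$, this index lies in the supports of both $\phi_\alpha(z)$ and $\phi_\beta(z)$. Thus $\alpha=\beta$. □

### 5.4. The automaton

A state is a pair consisting of a parity and a label in $[q+m]$. There are $2(q+m)=(4s+6)m+2$ states. A state *designates* a leaf $\alpha$ of scale $\varepsilon$ at the signal $z$ if its parity is that of $\log_2\varepsilon$ and its label equals $\chi_\alpha(z')$ for some $z'\in S_\alpha$ with $|z-z'|\le\kappa h_\alpha$.

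At most one leaf is designated. Indeed, Lemma 5.2(i) gives $0.6\varepsilon\le d(z)\le1.6\varepsilon$, so the parity determines the scale. Lemma 5.4 then determines the leaf.

On a signal $z\in Z$ the automaton acts arbitrarily. On a signal $z\notin Z$ it proceeds as follows.

1. It takes the designated leaf $\alpha$, or a fixed leaf if none is designated.
2. It chooses a leaf $\beta=(\varepsilon,b_1,\dots,b_s)$ minimizing $F_\beta(z)+\Gamma(\alpha,\beta)$.
3. It plays $x^*(z-b_s)$ and stores the parity of $\log_2\varepsilon$ and the label $\chi_\beta(z)$.

The minimum in step 2 is attained. At the scale with $\varepsilon/2<d(z)\le\varepsilon$, (12) gives a leaf with value at most $1.5\,d(z)+12h_\alpha$. At all small scales $\varepsilon$, the values are at least $2d(z)-1.5\varepsilon+12h_\alpha$. So only finitely many leaves compete. By the triangle inequality for $\Gamma$, the minimizer is stable at $z$, and step 3 is well defined.

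PROOF OF THEOREM 5.1. We may assume $\delta\le1$. Put $e_n=c_1(1/n+\delta)^\theta$. Since $h=\varepsilon^{1/\theta}/(12R^3)$, we can choose $c_1=c_1(m,s)$ so that
$$e_n\ge4(1/n+\delta),\qquad\text{and}\qquad\kappa h\ge2(1/n+\delta)\ \text{ at every scale }\varepsilon\ge e_n/2. \tag{14}$$
With $a_n=1-\frac3{5(n+1)}$, we have $e_{n+1}/e_n\ge\sqrt{n/(n+1)}\ge a_n$.

Let $\alpha^n$ be the leaf chosen at $z_n$, and put $W_n=F_{\alpha^n}(\bar g_n)$. If $z_n\in Z$, put $W_n=d(\bar g_n)$ instead. By Lemma 5.2(i), for $n\ge n_0$,
$$d(\bar g_n)\le W_n\le2d(\bar g_n)+4\delta. \tag{15}$$
Set $Y_n=((W_n-4e_n)^+)^2$, so that $Y_n\le4$. There are two cases.

If $d(\bar g_n)<e_n$, then (14) and (15) give $W_{n+1}\le2e_n+e_{n+1}\le4e_{n+1}$. Thus $Y_{n+1}=0$.

If $d(\bar g_n)\ge e_n$, then $d(z_n)\ge3e_n/4$, so the leaf $\alpha=\alpha^n$ has scale $\varepsilon\ge e_n/2$. By (14), $|z_{n+1}-z_n|\le\kappa h_\alpha$. Hence $z_{n+1}\notin Z$, and the stored state designates $\alpha$ at $z_{n+1}$. Step 2 gives
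$$F_{\alpha^{n+1}}(z_{n+1})+\Gamma(\alpha,\alpha^{n+1})\le F_\alpha(z_{n+1}).$$
Since $\delta\le h_\alpha$, (13) implies $W_{n+1}\le F_\alpha(\bar g_{n+1})$. For the same reason, $\alpha$ is almost stable at $\bar g_n$. Apply Lemma 5.2(ii) there, with $z=z_n$. The quadratic term is at most $h_\alpha/(\varepsilon(n+1))$, so
$$W_{n+1}\le a_nW_n+\frac{\zeta_{n+1}}{n+1},\qquad\mathsf E(\zeta_{n+1}\mid\mathcal F_n)=0,\quad|\zeta_{n+1}|\le2.$$
It follows that $W_{n+1}-4e_{n+1}\le a_n\sqrt{Y_n}+\zeta_{n+1}/(n+1)$.

In both cases,
$$\mathsf E(Y_{n+1}\mid\mathcal F_n)\le a_n^2Y_n+\frac4{(n+1)^2}\le\Big(1-\frac{1.02}{n+1}\Big)Y_n+\frac4{(n+1)^2}.$$
Lemma 2.3 gives $\mathsf EY_n\le200\,n_0/n$. Since $d(\bar g_n,C)\le4e_n+\sqrt{Y_n}$, this proves the stated bound. The maximal inequality of the same lemma gives robust approachability. □

**COROLLARY 5.5.** *A closed set is approachable if and only if it satisfies Hypothesis 3.1 for some $k$. One can then take $k=10m+2$, potentials of class $\mathscr C^\infty$, and the exponential form of (5) given in Theorem 3.3.*

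PROOF. Combine Theorems 3.2 and 3.3 with Theorem 5.1 for $s=1$. □

## 6. An example that requires memory

Let $m\ge2$, and identify $\mathbb R^m$ with $\{w\in\mathbb R^{m+1}:w_0+\dots+w_m=0\}$. Let $T$ be the simplex $\{w:w_i\ge-1\text{ for all }i\}$. Its vertex $b^i$ has coordinate $i$ equal to $m$ and the others equal to $-1$. Put $I=\{*,0,\dots,m\}$ and
$$K_*=(m+2)T,\qquad K_i=\{w\in(m+3)T:w_i\le-1\},\qquad C=K_*\setminus\operatorname{int}T.$$
A move of player 2 lists one vertex of each $K_t$, $t\in I$. The payoff is the vertex indexed by player 1's move. Thus $xA=\sum_tx_tK_t$, and by mixing, player 2 can prescribe any expected payoff $v_t\in K_t$ against each move $t$.

The set $C$ is a B-set. Outside $K_*$, use the move $*$. Inside $T$, use a move $i$ for which $\{w_i=-1\}$ is a nearest facet. We shall also need that, for $0\le i\le m$,
$$x_i\le\tfrac12\quad\Longrightarrow\quad b^i\in xA. \tag{16}$$
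By convexity, it suffices to check this for a pure move $t\ne i$ and for the even mixture of $t$ and $i$. In the first case, $b^i\in K_t$. In the second, choose $u\in\{0,\dots,m\}\setminus\{i,t\}$. Then $b^i$ is the midpoint of $b^u\in K_i$ and $2b^i-b^u\in K_t$.

A *generalized automaton* draws its new state and its move jointly, from a law depending on the stage, the current state, and the signal. Its state is hidden from player 2.

**THEOREM 6.1.** *No generalized automaton with at most $m$ states robustly approaches the approachable set $C$. Consequently, Hypothesis 3.1 fails for all $k\le m$.*

PROOF. Suppose that one does. Let $\varepsilon_n$ be the supremum of $\mathsf E\,d(\bar g_n,C)$ over the strategies of player 2 with exact signals. Then $\varepsilon_n\to0$, and so
$$\delta_n=D\Big(\frac4n\max_{t\le n}t\varepsilon_t+16n^{-1/3}\Big)\to0.$$
For each $N\ge2$ we construct a strategy with errors at most $(\delta_n)$ under which $|\bar g_N|\le\delta_N$ with probability at least $1/2$. Since $d(0,C)\ge1$, this is a contradiction.

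Define points backward from $u_N=0$. Given $u_{n+1}\in K_*$, consider the mixed moves that the automaton would play on reading $z_n=u_{n+1}$, one for each state. There are at most $m$ of them, and each gives weight above $1/2$ to at most one move. So some $i(n)\in\{0,\dots,m\}$ has weight at most $1/2$ in all of them. Put
$$nu_n=(n+1)u_{n+1}-b^{i(n)},$$
so that $|u_n-u_{n+1}|\le D/n$. Stop at the first index $n_0$ for which $u_{n_0}\notin K_*$ or $n_0=1$.

During the first $n_0$ stages, player 2 can use exact signals and ensure
$$\mathsf E|\bar g_{n_0}-u_{n_0}|\le D(\varepsilon_{n_0}+2n_0^{-1/2}). \tag{17}$$
This is automatic if $n_0=1$. Otherwise there is a point $v_*\in\partial K_*$ within $D/n_0$ of $u_{n_0}$. One of its coordinates, say $t$, equals $-(m+2)$. For each $i$, choose $v_i\in K_i$ with coordinate $t$ equal to $-(m+3)$; this is possible because $m\ge2$. Player 2 prescribes these expected payoffs at every stage. Let $f$ be the frequency of moves other than $*$. Coordinate $t$ of $\bar g_{n_0}$ has mean $-(m+2)-\mathsf Ef$, while that coordinate is at least $-(m+2)$ on $C$. Hence $\mathsf Ef\le\varepsilon_{n_0}$. The martingale part of $\bar g_{n_0}$ has mean norm at most $Dn_0^{-1/2}$, and (17) follows.

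For $n_0\le n<N$, player 2 sends $z_n=u_{n+1}$. The law of $i_{n+1}$ given $\mathcal F_n$ is a mixture of the mixed moves considered above, so it gives $i(n)$ weight at most $1/2$. By (16), player 2 can arrange that $\mathsf E(g_{n+1}\mid\mathcal F_n)=b^{i(n)}$. Then $n(\bar g_n-u_n)$ is a martingale with increments bounded by $D$.

By (17), Markov's inequality, and Lemma 2.4, with probability at least $1/2$ we have $|\bar g_n-u_n|\le\delta_n-D/n$ for all $n_0\le n\le N$. On this event all the signals respect the error bound. Player 2 reverts to exact signals at stage $N$, or as soon as the bound would be violated. This gives the required strategy.

The last assertion follows from Theorem 3.2. □

REMARK. Blackwell's strategy is a one-state automaton, so it is not robust in this example. The case $k=1$ also shows that the hypotheses of BHS hold for no subset of $C$.

## 7. Concluding remarks

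A single smooth potential describes exactly the sets that can be robustly approached without memory. Finite families of potentials describe all approachable sets. The supremum of the exponents in (3) that finite automata can guarantee is $1/2$, the same as with unrestricted memory. For each fixed positive exponent below $1/2$, the number of states required in the worst case is of order $m$.

We do not know whether a number of states depending only on $m$ can attain the exponent $1/2$ itself. The constant in Theorem 5.1 is not explicit, because of the extension argument in Lemma 5.4, and we have not addressed the cost of computing the automaton.
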